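# Predictive Error Guarantees for Online Bellman Residual Algorithms by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sun and Bagnell (2015) that a stable online learner with no regret on the Bellman error predicts long-term reward within a constant factor of the best fixed predictor. After rescaling, the learner's current prediction error is a weighted average of its next prediction error, its Bellman error and the change in its predictor. The comparator's Bellman error is likewise an average of two of its prediction errors. Squaring these two averages and summing over time proves the theorem, with no lemmas. For the asymptotic guarantee alone, one chain of triangle inequalities suffices and halves the constant, which is then optimal. We also correct a sign in the published boundary term.

## 1 INTRODUCTION

In policy evaluation, a learner predicts a discounted sum of future rewards. This sum is never fully observed, so methods such as *Residual Gradient* (Baird, 1995) minimize an observable substitute, the *Bellman Error* (BE). The question is whether doing so controls the *Prediction Error* (PE) on an arbitrary, possibly adversarial, sequence.

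Schapire and Warmuth (1996) and Li (2008) obtained worst-case PE bounds for particular linear algorithms by spectral methods. Sun and Bagnell (2015, Theorem 3.3) removed the dependence on the algorithm and the function class. They showed that no regret on BE, together with stability, keeps the average PE asymptotically within a factor $2(1+\gamma)^2/(1-\gamma)^2$ of that of any fixed predictor, where $\gamma$ is the discount factor. Sun and Bagnell (2016) add an analysis of temporal difference losses, and Lu and Giannakis (2021) obtain the same factor for a Gaussian process method.

The simplest earlier proof we know is the original one. It introduces an auxiliary residual, bounds it from below in one lemma, bounds it from above separately, and treats the comparator in a second lemma. Each of these three estimates expands a square and controls the cross term by Young's inequality.

Our proof needs neither the auxiliary residual nor any cross terms. It applies the convexity of the square to the error recursion, once for the learner and once for the comparator (Sec. 3.1). If only the asymptotic guarantee is wanted, the boundary terms can be dropped too, and the factor 2 disappears (Sec. 3.2). In Sec. 4 we show that the resulting constant is optimal and that the averaging argument works for every even convex loss.

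The ingredients are classical. The error recursion is used by Sun and Bagnell, who trace it to Schapire and Warmuth. The bound on value error by Bellman residual in the maximum norm is due to Williams and Baird (1993). For Markov chains, Jensen's inequality is the usual route to mean-square bounds of this kind (Tsitsiklis and Van Roy, 1997; Munos, 2003; Scherrer, 2010). Our contribution is to run these arguments along a single arbitrary sequence with a changing predictor.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETTING

We use the model of Sun and Bagnell (2015). Fix $\gamma\in[0,1)$, arbitrary observations $\mathbf x_0,\mathbf x_1,\dots$, and rewards with $|r_t|\le R$. The long-term reward $v_t=\sum_{k\ge t}\gamma^{k-t}r_k$ satisfies $v_t=r_t+\gamma v_{t+1}$.

Let $\mathcal F$ be any class of predictors bounded in absolute value by $P$. The learner uses $f_t\in\mathcal F$ in round $t$ and is compared with a fixed $f^*\in\mathcal F$. Their signed prediction errors and signed Bellman errors are

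$$
\begin{aligned}
e_t&=f_t(\mathbf x_t)-v_t, & b_t&=f_t(\mathbf x_t)-r_t-\gamma f_t(\mathbf x_{t+1}),\\
e_t^*&=f^*(\mathbf x_t)-v_t, & b_t^*&=f^*(\mathbf x_t)-r_t-\gamma f^*(\mathbf x_{t+1}).
\end{aligned}
$$

All four sequences are bounded. In particular, $|e_t|,|e_t^*|\le B:=P+R/(1-\gamma)$. Unmarked sums are over $0\le t<T$.

### 2.2 NO-REGRET ONLINE LEARNING

The learner has *no regret* if, for every $f^*\in\mathcal F$,

$$
\limsup_{T\to\infty}\frac1T\sum(b_t^2-b_t^{*2})\le0. \tag{1}
$$

### 2.3 ONLINE STABILITY

Let $\epsilon_t=f_t(\mathbf x_{t+1})-f_{t+1}(\mathbf x_{t+1})$ measure the effect of one update on the next prediction. The learner is *online stable* if

$$
\lim_{T\to\infty}\frac1T\sum\epsilon_t^2=0. \tag{2}
$$

## 3 LONG-TERM REWARD PREDICTION BY AVERAGING

### 3.1 THE MAIN THEOREM

The following is Theorem 3.3 of Sun and Bagnell (2015), with one correction. Their $M$ has $e_0^{*2}-e_T^{*2}$ in place of $e_T^{*2}-e_0^{*2}$, and with that sign the inequality is false (Sec. 4.3). The asymptotic conclusion is unaffected.

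**Theorem 3.1** *For every sequence $\{f_t\}$ in $\mathcal F$, every $f^*\in\mathcal F$ and every $T\ge1$,*

$$
(1-\gamma)^2\sum e_t^2\le 2\sum(b_t^2-b_t^{*2})+2\gamma^2\sum\epsilon_t^2+2(1+\gamma)^2\sum e_t^{*2}+M, \tag{3}
$$

*where*

$$
M=\gamma(1-\gamma)(e_T^2-e_0^2)+2\gamma(1+\gamma)(e_T^{*2}-e_0^{*2}).
$$

*If the learner has no regret and is online stable, then*

$$
\limsup_{T\to\infty}\left(\frac1T\sum e_t^2-\frac{2(1+\gamma)^2}{(1-\gamma)^2}\cdot\frac1T\sum e_t^{*2}\right)\le0. \tag{4}
$$

**Proof** Substituting $r_t=v_t-\gamma v_{t+1}$ into the definitions of $b_t$ and $b_t^*$ gives

$$
e_t=\gamma e_{t+1}+b_t+\gamma\epsilon_t,\qquad b_t^*=e_t^*-\gamma e_{t+1}^*. \tag{5}
$$

Write these as weighted averages of the bracketed terms:

$$
\begin{aligned}
(1-\gamma)e_t&=\gamma\,\big[(1-\gamma)e_{t+1}\big]+\tfrac{1-\gamma}{2}\,\big[2b_t\big]+\tfrac{1-\gamma}{2}\,\big[2\gamma\epsilon_t\big],\\
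\tfrac{1}{1+\gamma}\,b_t^*&=\tfrac1{1+\gamma}\,\big[e_t^*\big]+\tfrac{\gamma}{1+\gamma}\,\big[-e_{t+1}^*\big].
\end{aligned}
$$

The square of an average is at most the average of the squares, so

$$
(1-\gamma)(e_t^2-\gamma e_{t+1}^2)\le2b_t^2+2\gamma^2\epsilon_t^2, \tag{6}
$$

$$
b_t^{*2}\le(1+\gamma)(e_t^{*2}+\gamma e_{t+1}^{*2}). \tag{7}
$$

Add twice Eq. 7 to Eq. 6 and sum over $t$. Since $\sum z_{t+1}^2=\sum z_t^2+z_T^2-z_0^2$ for any sequence $z$, the result is Eq. 3. Dividing by $(1-\gamma)^2T$ and using Eqs. 1 and 2 and $|M|\le4B^2$ gives Eq. 4. ∎

In terms of the original proof, the first average replaces Lemma 3.1, the separate estimate in Eq. 8 of that paper, and the step joining them. The second gives the per-round inequality behind its Lemma 3.2.

The bound on $M$ is uniform over $\mathcal F$. Hence, if Eq. 1 holds against the best predictor in hindsight at each horizon, Eq. 4 holds even when $f^*$ is chosen separately for each $T$.

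### 3.2 THE ASYMPTOTIC GUARANTEE IN ONE CHAIN

A long-run average does not change when the sequence is shifted by one step. This gives a direct proof of a stronger form of Eq. 4, independent of Eq. 3.

**Theorem 3.2** *For an online stable learner with no regret, Eq. 4 holds with the constant $(1+\gamma)^2/(1-\gamma)^2$.*

**Proof** By boundedness, we may pass to a sequence of horizons along which the limit superior in question is attained and both averages converge. Along these horizons, define the seminorm $\|z\|=\limsup\big(\frac1T\sum z_t^2\big)^{1/2}$ on bounded sequences. The shift $(Sz)_t=z_{t+1}$ preserves it, stability gives $\|\epsilon\|=0$, and no regret gives $\|b\|\le\|b^*\|$. By Eq. 5 and the triangle inequality,

$$
(1-\gamma)\|e\|\le\|e-\gamma Se\|=\|b\|\le\|b^*\|=\|e^*-\gamma Se^*\|\le(1+\gamma)\|e^*\|.
$$

Squaring proves the claim. ∎

## 4 EXTENSIONS AND EXAMPLES

Nothing in this section is needed for the proofs above.

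### 4.1 OTHER CONVEX LOSSES

Since the averaging argument never expands a square, it also applies to losses such as the absolute loss and the Huber loss.

**Proposition 4.1** *Let $\phi:\mathbb R\to\mathbb R$ be even and convex. If the learner is online stable and $\sum\phi(b_t)\le\sum\phi(b_t^*)+o(T)$, then*

$$
\sum\phi\big((1-\gamma)e_t\big)\le\sum\phi\big((1+\gamma)e_t^*\big)+o(T).
$$

**Proof** Put $u_t=(1-\gamma)e_t$ and $u_t^*=(1+\gamma)e_t^*$. By Eq. 5, convexity and evenness,

$$
\phi(u_t)\le\gamma\phi(u_{t+1})+(1-\gamma)\phi(b_t+\gamma\epsilon_t),\qquad
\phi(b_t^*)\le\frac{\phi(u_t^*)+\gamma\phi(u_{t+1}^*)}{1+\gamma}.
$$

Summing gives

$$
\sum\phi(u_t)\le\sum\phi(b_t+\gamma\epsilon_t)+O(1),\qquad \sum\phi(b_t^*)\le\sum\phi(u_t^*)+O(1).
$$

The function $\phi$ is Lipschitz on bounded intervals, and $\sum|\epsilon_t|\le(T\sum\epsilon_t^2)^{1/2}=o(T)$. Hence $\sum\phi(b_t+\gamma\epsilon_t)=\sum\phi(b_t)+o(T)$, and the regret hypothesis joins the two bounds. ∎

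### 4.2 OPTIMALITY OF THE CONSTANT

**Proposition 4.2** *For every $\gamma\in[0,1)$, Theorem 3.2 fails with any smaller constant.*

**Proof** Take $x_t=(-1)^t$ and $r_t=0$, so that $v_t=0$. On $[-1,1]$, let $\mathcal F=\{g,f^*\}$ with $g(x)=1+\gamma$ and $f^*(x)=(1-\gamma)x$. Both predictors have BE $(1-\gamma^2)^2$ in every round. The learner that always plays $g$ therefore has zero regret, and $\epsilon_t=0$. Yet $e_t^2=(1+\gamma)^2$ and $e_t^{*2}=(1-\gamma)^2$ for all $t$. ∎

### 4.3 THE SIGN OF THE BOUNDARY TERM

Fix $T\ge1$ and $0<\gamma<1$, and let $\mathcal F=\{0\}$. Set $r_{T-1}=-\gamma$, $r_T=1$, and all other rewards to zero. Then $e_t=e_t^*=0$ for $t<T$ and $e_T=e_T^*=-1$. Also $b_t=b_t^*$ and $\epsilon_t=0$, so Eq. 3 reduces to $0\le M$.

The published formula gives $M=-\gamma-3\gamma^2<0$, whereas ours gives $M=3\gamma+\gamma^2$. The reversed sign originates in the statement of Lemma 3.2 of Sun and Bagnell (2015).

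## 5 CONCLUSION

The reduction from long-term prediction to stable no-regret learning follows from two weighted averages and one summation. Its asymptotic form follows from the triangle inequality and shift invariance, with the optimal constant $(1+\gamma)^2/(1-\gamma)^2$. The hypotheses are unchanged, so the improved constant applies to every algorithm covered by the original theorem.

## 6 DISCUSSION

Proposition 4.2 shows where the constant comes from. Passing from prediction errors to Bellman errors multiplies a constant sequence by $1-\gamma$ and an alternating one by $1+\gamma$. A learner guided only by BE can therefore be indifferent between a large constant error and a small alternating one. This limits what follows from no regret and stability alone. It does not exclude better constants for particular algorithms or function classes.
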